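# A SHORT PROOF OF THE LOWER BOUND THEORY FOR A NON-LIPSCHITZ TRUNCATED AND BOX-CONSTRAINED CT MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu and Gao proposed an iterative support shrinking algorithm for a box-constrained CT model with a truncated isotropic regularizer. Their main theorem concerns concave potentials with infinite slope at zero. It states that the image gradients which never vanish during the iteration are eventually bounded away from zero. We prove this theorem by comparing an iterate with one other image, obtained by soft-thresholding its gray levels around the value of one pixel. The proof uses no optimality conditions, induction or descent estimate. Its bound is explicit, is independent of the initial image, and holds from the first computed iterate. The same comparison gives a lower bound for the nonzero gradients of local minimizers.

## 1. Introduction

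In sparse-view X-ray computed tomography (CT), an image $u\in\mathbb R^N$ is sought from data

$$g=Au+\varepsilon,$$

where $A$ is a projection matrix with few rows and $\varepsilon$ is noise. A common approach is to penalize a concave function $\varphi$ of the image gradients. Truncating $\varphi$ helps to retain contrast [10], and box constraints encode the range of gray levels [2]. Wang, Wu and Gao [7] combined these ingredients and solved the resulting model by a support shrinking algorithm called ISSAPGL.

The sharp edges produced by such models are explained by *lower bound theory*: each gradient is either zero or larger than a fixed positive constant. For local minimizers, this goes back to Nikolova [6]. Box constraints were treated in [2], and isotropic regularizers in [12, 13]. Support shrinking algorithms for isotropic models were analyzed in [11, 8, 14]. The main theorem of [7], Theorem 3.2 there, is a lower bound for the iterates of ISSAPGL when $\varphi'(0^+)=+\infty$.

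The proof in [7] eliminates the support constraints, freezes the pixels at the bounds of the box, and derives a first-order condition for the reduced problem. It then sorts the gradients and bounds them one at a time by induction, with test vectors adapted from earlier work. Each step also uses $\|u^{k+1}-u^k\|\to0$.

Shorter proofs are known for unconstrained models that penalize scalar quantities: see [5, Theorem 4.3] for coordinates and [9, Theorem 2.3 and Lemma 3.4] for anisotropic differences. The argument of Wu, Lin and Zhao [9] is the closest to ours. It chooses a test vector for which all regularization terms have the same sign, and discards all but one of them. Its uniform constant comes from the finiteness of the set of sign patterns. That reasoning does not directly cover isotropic gradients, whose directions form a continuum.

We keep the idea of discarding all terms but one, and realize it by a change of gray levels. The ingredients are classical: soft thresholding [4], the fact that composition with a contraction does not increase differences [1], and the exact penalty principle of comparing a weight with a Lipschitz constant [3]. We are not aware of their earlier use to prove this theorem. Our contributions are the following.

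- We give a self-contained proof of [7, Theorem 3.2]. It consists of Lemma 2.1 and the short proof of Theorem 3.1, and it yields an explicit bound.
- Under the same assumptions, Lemma 2.1 gives the support inclusion property of local minimizers [7, Theorem 2.3].
- The remaining theorem, [7, Theorem 2.2], is not needed here. We show that it can fail when box constraints are active, and prove a corrected version.

Section 2 presents the model and the comparison lemma, and Section 3 proves the main theorem. Section 4 gives two examples and Section 5 concludes. The corrected statement is in the Appendix.

## 2. The model and theoretical analyses

### 2.1. Basic notation

The pixels of an $n\times n$ image are indexed by $J=\{1,\dots,N\}$, where $N=n^2$. Let $i'$ and $i''$ be the horizontal and vertical forward neighbors of $i$. The discrete gradient is

$$d_iu=(u_{i'}-u_i,\;u_{i''}-u_i)^T.$$

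This covers the periodic boundary condition, and also the Neumann condition, for which a missing neighbor is replaced by $i$ itself. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e=(1,\dots,1)^T$. For $0\le l_1<l_2$ and $S\subseteq J$, define

$$\Omega_1(u)=\{i\in J: d_iu\ne0\},\qquad \mathcal U=[l_1,l_2]^N,\qquad \mathcal U_S=\{u\in\mathcal U: d_iu=0\ \ \forall i\notin S\}.$$

The set $\mathcal U_S$ is nonempty, compact and convex.

### 2.2. The model

With $\alpha>0$, the model of [7] is

$$\min_{u\in\mathcal U}\;F(u):=\sum_{i\in J}\varphi(\|d_iu\|)+\frac\alpha2\|Au-g\|^2. \tag{1}$$

**Assumption 1.**

(a) $\varphi:[0,+\infty)\to[0,+\infty)$ is continuous, concave and nondecreasing, and $\varphi(0)=0$.

(b) The right derivative $\varphi'(t^+)$ tends to $+\infty$ as $t\to0^+$.

Part (b) is the non-Lipschitz condition adopted in [7] just before Theorem 2.3 and used in the proof of Theorem 3.2. Example 1 shows that it cannot be omitted. The further conditions of [7], that $\varphi$ has finitely many kinks and is eventually constant, will not be needed.

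By (a), $\varphi'(t^+)$ is finite, nonnegative and nonincreasing for $t>0$. We write

$$\partial\varphi(t)=[\varphi'(t^+),\varphi'(t^-)],\qquad t>0,$$

which is $\{\varphi'(t)\}$ wherever $\varphi$ is differentiable. We also set

$$L_0:=\alpha\max_{u\in\mathcal U}\|A^T(Au-g)\|_1\le\alpha\sqrt N\,\|A\|\left(\sqrt N\,l_2\|A\|+\|g\|\right). \tag{2}$$

### 2.3. Theoretical analyses

The following lemma says that a gradient with a large weight vanishes at a minimizer, whatever the other nonnegative weights are.

**Lemma 2.1.** *Let $S\subseteq J$ and $w_i\ge0$ for $i\in S$. Let $f:\mathcal U\to\mathbb R$ satisfy $|f(x)-f(y)|\le C\|x-y\|_\infty$ for all $x,y\in\mathcal U$. If $u$ minimizes*

$$H(x):=\sum_{i\in S}w_i\|d_ix\|+f(x)$$

*over $\mathcal U_S$, then $w_j\le C$ for every $j\in\Omega_1(u)$.*

*Proof.* Fix $j\in\Omega_1(u)\subseteq S$ and put $\delta=\|d_ju\|>0$. Move every gray level toward $u_j$ by $\delta$, stopping if it reaches $u_j$. That is, let $v_i=T(u_i)$ for all $i\in J$, where

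$$T(t)=\begin{cases}t+\delta,& t<u_j-\delta,\\ u_j,& |t-u_j|\le\delta,\\ t-\delta,& t>u_j+\delta.\end{cases}$$

The image $v$ has three properties.

1. Since $T$ is 1-Lipschitz, $\|d_iv\|\le\|d_iu\|$ for every $i\in J$.
2. Each $v_i$ lies between $u_i$ and $u_j$, within $\delta$ of $u_i$. Hence $v\in\mathcal U$ and $\|v-u\|_\infty\le\delta$.
3. Both $u_{j'}$ and $u_{j''}$ are within $\delta$ of $u_j$. Hence $v_{j'}=v_{j''}=v_j$, that is, $d_jv=0$.

The first two properties give $v\in\mathcal U_S$. Therefore

$$0\le H(v)-H(u)=\sum_{i\in S}w_i\big(\|d_iv\|-\|d_iu\|\big)+f(v)-f(u)\le-w_j\delta+C\delta.$$

Dividing by $\delta$ gives $w_j\le C$. $\square$

We first apply the lemma to local minimizers. This recovers [7, Theorem 2.3] and is not used in Section 3.

**Theorem 2.2.** *Under Assumption 1, choose $\theta>0$ with $\varphi'(\theta^+)>L_0$. Every local minimizer $u^*$ of (1) satisfies*

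$$\|d_iu^*\|>\theta,\qquad\forall i\in\Omega_1(u^*).$$

*In particular, $\Omega_1(u^*)\subseteq\Omega_1(\hat u)$ whenever $\|\hat u-u^*\|_\infty\le\theta/3$.*

*Proof.* Form $H$ with $S=\Omega_1(u^*)$, $f(u)=\frac\alpha2\|Au-g\|^2$ and any weights $w_i\in\partial\varphi(\|d_iu^*\|)$. Concavity of $\varphi$ gives

$$H(u)-H(u^*)\ge F(u)-F(u^*),\qquad\forall u\in\mathcal U_S. \tag{3}$$

Thus $u^*$ is a local, and hence global, minimizer of the convex function $H$ on $\mathcal U_S$. By (2) and the mean value theorem, Lemma 2.1 applies with $C=L_0$. For $i\in S$ it gives $\varphi'(\|d_iu^*\|^+)\le w_i\le L_0<\varphi'(\theta^+)$, so $\|d_iu^*\|>\theta$. The last assertion follows from $\|d_i(\hat u-u^*)\|\le2\sqrt2\,\|\hat u-u^*\|_\infty<\theta$. $\square$

## 3. The algorithm and its lower bound

### 3.1. The algorithm

We recall the algorithm of [7], writing $\Omega_1^k=\Omega_1(u^k)$.

> **ISSAPGL.** Choose $\rho>0$ and $u^0\in\mathbb R^N$, and set all $w_i^0=1$. For $k=0,1,\dots$:
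>
> (a) Let $u^{k+1}$ be the minimizer over $\mathcal U_{\Omega_1^k}$ of
> $$H_k(u):=\sum_{i\in\Omega_1^k}w_i^k\|d_iu\|+\frac\alpha2\|Au-g\|^2+\frac\rho2\|u-u^k\|^2.$$
>
> (b) For each $i\in\Omega_1^{k+1}$, choose any $w_i^{k+1}\in\partial\varphi(\|d_iu^{k+1}\|)$.

Step (a) forces $\Omega_1^{k+1}\subseteq\Omega_1^k$. Since $J$ is finite, there is an index $K$ such that $\Omega_1^k=\Omega_1^K$ for all $k\ge K$. In particular, $\Omega_1^K\subseteq\Omega_1^k$ for every $k\geq 0$.

### 3.2. The lower bound for the iterative sequence

**Theorem 3.1.** *Under Assumption 1, choose $\eta>0$ with*

$$\varphi'(\eta^+)>L:=L_0+\rho N(l_2-l_1). \tag{4}$$

*Then every sequence generated by ISSAPGL satisfies*

$$\|d_iu^k\|>\eta,\qquad\forall k\ge1,\ \forall i\in\Omega_1^{k+1}. \tag{5}$$

*In particular,*

$$\|d_iu^{k+1}\|>\eta,\qquad\forall k\ge0,\ \forall i\in\Omega_1^K. \tag{6}$$

*Proof.* Such an $\eta$ exists by Assumption 1(b). Let $k\ge1$, so that $u^k\in\mathcal U$, and put $f(u)=\frac\alpha2\|Au-g\|^2+\frac\rho2\|u-u^k\|^2$. For $u\in\mathcal U$,

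$$\|\nabla f(u)\|_1\le L_0+\rho\|u-u^k\|_1\le L.$$

By the mean value theorem, Lemma 2.1 applies to $H_k$ and its minimizer $u^{k+1}$ with $C=L$. Hence, for $i\in\Omega_1^{k+1}$,

$$\varphi'(\|d_iu^k\|^+)\le w_i^k\le L<\varphi'(\eta^+).$$

The right derivative is nonincreasing, so (5) follows. Since $\Omega_1^K\subseteq\Omega_1^{k+2}$, statement (5) at the index $k+1$ gives (6). $\square$

**Remark 1.** Theorem 3.2 of [7] asserts the inequality in (6) for some $\eta>0$ and all $k\ge\tilde K$, for some $\tilde K\ge K$. It therefore follows with $\tilde K=K$. Our $\eta$ depends neither on $u^0$ nor on the weights chosen at the kinks. Moreover, (5) shows that for $k\ge1$ a gradient of $u^k$ with norm at most $\eta$ is exactly zero at the next step.

**Remark 2.** For the truncated $\ell_p$ potential $\varphi(t)=\min\{t,\tau\}^p$, with $0<p<1$ and $\tau>0$, condition (4) reads

$$0<\eta<\min\left\{\tau,\;(p/L)^{1/(1-p)}\right\}.$$

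Assumption 1(b) serves only to make (4) solvable. Thus Theorem 3.1 also holds for Lipschitz potentials satisfying Assumption 1(a) and $\varphi'(0^+)>L$.

## 4. Examples

In both examples $n$ is even, the boundary condition is periodic, and $A$ is the identity. Let $s$ be the image whose columns are alternately $+1$ and $-1$, so that $\|d_is\|=2$ for all $i$.

**Example 1** (Assumption 1(b) cannot be omitted). Take

$$\varphi(t)=\min\{t,3\},\quad \alpha=\rho=1,\quad [l_1,l_2]=[0,4],\quad g=2e+2s,\quad u^0=2e+s.$$

Suppose $u^k=2e+2^{-k}s$. Then $\Omega_1^k=J$ and all weights equal 1. For $x>0$,

$$\nabla H_k(2e+xs)=2s+(x-2)s+(x-2^{-k})s=(2x-2^{-k})s.$$

By strong convexity, $u^{k+1}=2e+2^{-k-1}s$. Thus $\|d_iu^k\|=2^{1-k}$ for all $k$, which tends to zero without ever vanishing.

**Example 2** (a minimizer at a kink). Theorem 2.2 of [7] asserts that no nonzero gradient norm of a local minimizer is a kink of $\varphi$. Take

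$$\varphi(t)=\min\{\sqrt t,1\},\quad\alpha=5,\quad[l_1,l_2]=[0,1],\quad u^*=(e+s)/2,\quad g=u^*+s.$$

Every $\|d_iu^*\|$ equals 1, which is the kink. If $u^*+h\in\mathcal U$, then $h_is_i=-|h_i|$ for all $i$. So passing from $u^*$ to $u^*+h$ increases the fidelity term by at least $5\|h\|_1$. Also,

$$\varphi(\|d_i(u^*+h)\|)\ge\min\{\|d_i(u^*+h)\|,1\}\ge1-\|d_ih\|,\qquad\sum_{i\in J}\|d_ih\|\le4\|h\|_1.$$

Hence $F(u^*+h)\ge F(u^*)+\|h\|_1$, and $u^*$ is the global minimizer. That theorem therefore needs an additional hypothesis, and the Appendix supplies one.

## 5. Conclusion

Soft thresholding of gray levels removes a chosen gradient, enlarges no other gradient, and respects the box and support constraints. Its cost in the smooth terms is at most proportional to the gradient removed. This bounds the weight of every surviving gradient. For concave potentials with infinite slope at zero, the lower bounds for the iterates of ISSAPGL and for local minimizers both follow.

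## 6. Appendix

The next result shows that [7, Theorem 2.2] is valid whenever the kinks of $\varphi$ avoid three values determined by the box.

**Proposition 1.** *Let Assumption 1(a) hold and let $u^*$ be a local minimizer of (1). If $\varphi$ is not differentiable at $t=\|d_ju^*\|>0$, then*

$$\frac{t}{l_2-l_1}\in\left\{\frac1{\sqrt2},\;1,\;\sqrt2\right\}.$$

*Proof.* Let $S$ and $H$ be as in the proof of Theorem 2.2. By (3), which uses only Assumption 1(a), $u^*$ minimizes $H$ on $\mathcal U_S$ for every choice of weights $w_i\in\partial\varphi(\|d_iu^*\|)$.

For $c\in(l_1,l_2)$, let $h$ be the indicator vector of $\{i:u_i^*=c\}$. Then $u^*+\epsilon h\in\mathcal U_S$ for small $|\epsilon|$. Since $H$ is differentiable at $u^*$, we have $\langle\nabla H(u^*),h\rangle=0$. Subtracting this identity for two different values of $w_j$, with the other weights fixed, gives

$$\langle d_ju^*,d_jh\rangle=0. \tag{7}$$

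Write $(x,y,z)=(u^*_j,u^*_{j'},u^*_{j''})$. If $y\notin\{x,l_1,l_2\}$, then the choice $c=y$ makes the left side of (7) equal to $y-x$ or $2(y-x)$, a contradiction. The same applies to $z$, so $y,z\in\{x,l_1,l_2\}$.

If $x\in\{l_1,l_2\}$, it follows that $t/(l_2-l_1)\in\{1,\sqrt2\}$. Otherwise, (7) with $c=x$ gives $y+z=2x$. As $t>0$, this forces $\{y,z\}=\{l_1,l_2\}$, and so $t=(l_2-l_1)/\sqrt2$. $\square$
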